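# Recovering the Learnability Structure Is Easier than Choosing Its Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual transfer learning divides $M$ domains into $K$ subgroups by thresholding their pairwise standardized distances. Its exact recovery guarantees rest on a weak assumption: each subgroup needs only *one* member that is far from all outsiders. However, existing methods evaluate all $\binom M2$ distances and must first obtain a valid threshold. We ask how many distances the assumption really requires. Given a valid threshold, $3MK$ evaluations suffice. For $2\le K\le M/2$, finding such a threshold takes $\Omega(M^2)$ evaluations, even when the subgroups are known. Nevertheless, given only $K$, a zero-error randomized algorithm recovers the subgroups with $O(MK)$ expected evaluations, which is optimal. Randomness is essential here: deterministic algorithms need $\Omega(M\log M)$ evaluations already for $K=2$, while $O(M\log^2M)$ suffice for fixed $K$.

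## 1. Introduction

Mutual transfer learning (Cheng et al., 2020; Xu et al., 2022) treats each of $M$ related domains as both a source and a target. The data of client $i$ follow

$$\boldsymbol y_i=\boldsymbol X_i\boldsymbol\beta+\boldsymbol Z_i(\boldsymbol\alpha_{k_i}+\boldsymbol u_i)+\boldsymbol\varepsilon_i ,$$

where $\boldsymbol\beta$ is common to all clients, $\boldsymbol u_i$ is a random effect, and $\boldsymbol\alpha_k$ belongs to a subgroup $\mathcal S_k$. The unknown partition $\mathcal S=\{\mathcal S_1,\dots,\mathcal S_K\}$ is the *learnability structure*. DiffS (Xu et al., 2022) and its federated successor AdaGrP (Xu et al., 2024) recover it from the standardized distances

$$\Delta_{ij}=(\boldsymbol\theta_i-\boldsymbol\theta_j)^\top(\boldsymbol\Sigma_i+\boldsymbol\Sigma_j)^{-1}(\boldsymbol\theta_i-\boldsymbol\theta_j), \tag{1}$$

where $\boldsymbol\theta_i\in\mathbb R^q$ is a local estimate with covariance $\boldsymbol\Sigma_i$. Both run a complete-linkage procedure at a threshold $\lambda$. DiffS fixes $\lambda$, while AdaGrP re-estimates it in every communication round.

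Computing all the distances is the dominant cost reported for AdaGrP. This raises a question: *how many of them are needed, and does the answer depend on knowing the threshold?* There are two obstacles.

**(1) Hidden Anchors:** The assumption behind both methods separates only one unknown member of each subgroup, which we call its anchor, from the outsiders. Any other member may be closer to outsiders than to its own subgroup. Assigning each client to the nearest of $K$ representatives can therefore fail.

**(2) Unknown Threshold:** Without $\lambda$, a single distance cannot be classified as large or small. The valid range of $\lambda$ may depend on a few entries among all $\binom M2$.

In this paper, we recover the structure without identifying the anchors or the threshold. Our contributions are the following.

- **Optimal recovery from a threshold:** A deterministic algorithm uses at most $3MK$ evaluations.
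- **Hardness of threshold selection:** Producing any valid threshold needs $\Omega(M^2)$ evaluations, even with randomization and with $\mathcal S$ given.
- **Optimal recovery without a threshold:** Our main result is a zero-error algorithm that is given only $K$ and uses $O(MK)$ expected evaluations.
- **Necessity of randomness:** The same task needs $\Omega(M\log M)$ evaluations deterministically. For fixed $K$, this is tight up to one logarithmic factor.

**Notations:** We write $[M]=\{1,\dots,M\}$ and assume $K\ge2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Ties are broken arbitrarily.

## 2. Background

### 2.1. Problem Formulation

An algorithm accesses the data only by evaluating entries of $\boldsymbol\Delta$, and its cost is the number of evaluations. Our algorithms use only that $\boldsymbol\Delta$ is symmetric and nonnegative with zero diagonal. They need no triangle inequality, which (1) need not satisfy.

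**Definition 2.1.** A partition $\mathcal S$ of $[M]$ is *anchored at* $\lambda\ge0$ if

1. $\Delta_{ij}\le\lambda$ whenever $i$ and $j$ lie in the same subgroup, and
2. each $\mathcal S_k$ contains an *anchor* $a_k$ with $\Delta_{a_kj}>\lambda$ for all $j\notin\mathcal S_k$.

We then call $\lambda$ a *valid threshold* for $\mathcal S$.

The subgroup differentiation assumption (Xu et al., 2024, Assumption 3.1) asks for $0<\lambda_-<\lambda_+$ such that within-subgroup distances are below $\lambda_-$ and anchor-to-outsider distances are above $\lambda_+$. It holds exactly when $\mathcal S$ has a valid threshold.

We fix one valid $\lambda$ and one anchor per subgroup. A number is **high** if it exceeds $\lambda$ and **low** otherwise. An algorithm that is not given $\lambda$ cannot test this directly.

### 2.2. What the Assumption Determines

**Proposition 2.2.** *If $\mathcal S$ is anchored at $\lambda$, it is the only partition into at most $K$ parts whose within-part distances are all low. Hence an anchored partition is determined by $\boldsymbol\Delta$ together with either $K$ or $\lambda$.*

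The proof is in Appendix A.1. Some side information is necessary. Take the points $0,2,5,7,10,12$ with $\Sigma_i=1/2$. The partition $\{0,2\},\{5,7\},\{10,12\}$ is anchored at $4$, and the partition $\{0,2,5\},\{7,10,12\}$ is anchored at $25$.

*Remark 2.3.* Requiring only one anchor matters statistically. Consider two equal subgroups with noise $\mathcal N(0,\boldsymbol I_q)$, fixed $q$, and centers at distance $\delta=\sqrt{c\ln M}$. Put $r=\sqrt{2\ln M}$. With probability tending to one, all noise vectors have norm at most $r+o(r)$, and in each subgroup their projections on the line through the centers reach $\pm(r-o(r))$.

Each subgroup then has Euclidean diameter $2r+o(r)$. Its outermost client is at distance at least $\delta-o(r)$ from the other subgroup, while the two innermost clients are $|\delta-2r|+o(r)$ apart. So $\mathcal S$ is anchored for $c>8$, but no threshold separates all pairs for $c<32$. The value $c=8$ is the information-theoretic limit of exact recovery (Ndaoud, 2022).

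## 3. Methodology

### 3.1. Seeding and Truncation

We begin with farthest-first traversal (Gonzalez, 1985). Let $v_1=1$. Repeatedly add as a new seed the non-seed whose distance to its nearest seed is largest. If $K$ is given, stop at $K$ seeds. If $\lambda$ is given, stop when no non-seed is at high distance from every seed.

The *cell* $V_k$ consists of $v_k$ and the non-seeds whose nearest seed is $v_k$. For a *row* $x\in[M]$ and a *column* $j\in V_k$, define

$$D[x,j]=\min\Big\{\Delta_{xj},\ \min_{l\ne k}\Delta_{v_lj}\Big\}.$$

Seeding costs at most $MK$ evaluations. Afterwards, reading an entry of $D$ costs one evaluation.

**Lemma 3.1.** *Either stopping rule yields exactly one seed per subgroup. Number the subgroups so that $v_k\in\mathcal S_k$. Then $a_k\in V_k$, and*

1. *if $x\in\mathcal S_k$, then $D[x,j]$ is low for every $j\in V_k$;*
2. *if $x\notin\mathcal S_k$, then $D[x,a_k]$ is high.*

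The proof is in Appendix A.1. A high entry of row $x$ in $V_k$ thus rules out the label $k$ for $x$. It remains to rule out $K-1$ labels per client.

### 3.2. Recovery from a Threshold

When $\lambda$ is known, a long search can be paid for by discarding candidates for an anchor.

> **Algorithm 1.** Run the seeding and store each $V_k$ as a list $L_k$. For each client $x$, set $l\leftarrow1$ and do the following for $k=2,\dots,K$.
>
> 1. For $i=1,2,\dots$, read row $x$ at the $i$-th members of $L_l$ and $L_k$, where they exist. Stop at the first high entry, found in the list $L_h$.
> 2. Permanently delete the first $i-1$ members of $L_h$. If $h=l$, set $l\leftarrow k$.
>
> Give $x$ the final value of $l$ as its label.

### 3.3. Recovery without a Threshold

Without $\lambda$, we make sure that a high entry is *read* in each row. The largest entry read must then be high, although we cannot recognize high entries individually.

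A *duel* is a triple $(R,C_1,C_2)$ consisting of a set of rows and two disjoint sets of columns, all nonempty. Its size is $N=|R|+|C_1|+|C_2|$. A *sample* of a set is a list of $s$ independent uniform elements, where $s$ is the least odd integer with $s\ge32\ln(20N)$ for the current duel.

We use three subroutines. The first two adapt the pivots of Dallant et al. (2024b), and the third adapts the sampling method of Clarkson (1995).

**PIVOT** receives $n$ finitely supported random variables $X_i$ from which it can draw independently. In round $j=0,1,\dots$, each of the $n_j$ remaining variables is scored by the largest of $16+j$ fresh draws. Rank the scores in decreasing order, and let $t_j$ be the score of rank $\lceil n_j/2\rceil$. Choose an index $z_j$ uniformly among those of rank at least $\lceil n_j/2\rceil$, then discard the variables of rank at most $\lceil n_j/2\rceil$. When none remain, return the pair $(z_j,t_j)$ with the smallest $t_j$.

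**COLUMN**$(E,Y,C)$ receives a matrix $E$, a list $Y$ of rows and a set $C$ of columns. It runs PIVOT on the variables $X_c=-E[y,c]$, $c\in C$, with $y$ uniform in $Y$. If PIVOT returns $(c,-u)$, it returns $(c,u)$.

**SMALL**$(Z,C_1,C_2)$ works on the rows $Z$ and the $n$ columns of $C_1\cup C_2$. It first reads $\lceil\sqrt n\rceil$ independent uniform entries in each row. The *level* of a row is its largest entry read so far in this call. It then makes two passes. In each pass it takes a row $z$ of least level $g$ and reads that whole row. It then reads, in every row of $Z$, the columns $c$ with $D[z,c]>g$. For each $z\in Z$ it returns the side $\sigma(z)\in\{1,2\}$ containing the largest entry read.

> **Algorithm 2.** Run the seeding and give every client the label $1$. For $k=2,\dots,K$ and each $l<k$ in use, let $R$ be the set of clients labelled $l$ and call DUEL$(R,V_l,V_k)$. Relabel as $k$ those clients whose largest entry read during this call lies in $V_l$.
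>
> **DUEL**$(R,C_1,C_2)$. While all three sets are nonempty:
>
> 1. Draw a sample $Y$ of $R$ and compute $\sigma\leftarrow$ SMALL$(Y,C_1,C_2)$.
> 2. Let $i$ be the majority value of $\sigma$ on $Y$, and let $Y'$ be the sublist with this value. Compute $(c,u)\leftarrow$ COLUMN$(D,Y',C_i)$.
> 3. Using the old sets on all right-hand sides, set
> $$R\leftarrow\{x\in R:D[x,c]<u\},\quad C_1\leftarrow\text{SHRINK}(R,C_2,C_1),\quad C_2\leftarrow\text{SHRINK}(R,C_1,C_2).$$

The main difficulty is to shrink *both* column sets. An ordinary pivot prunes one side, but it may choose the smaller side every time. SHRINK forces progress on $C_2$ by compressing that side into one number per row.

> **Algorithm 3: SHRINK**$(R,C_1,C_2)$. Draw a sample $P$ of $C_2$. Let $\mu(x)$ be the median of row $x$ on $P$, and define $E[x,c]=\max\{D[x,c],\mu(x)\}$ for $c\in C_1$. A *probe* of $(x,c)$ returns $\max\{D[x,c],D[x,c']\}$ with a fresh $c'$ uniform in $P$.
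>
> Set $R'\leftarrow R$, $C'\leftarrow C_1$ and $Z\leftarrow\emptyset$. The value $\mu(x)$ is computed only when $x$ joins $Z$. While $R'$ and $C'$ are nonempty:
>
> 1. Run PIVOT on the variables $X_x$, $x\in R'$, where $X_x$ is a probe of $(x,c)$ with $c$ uniform in $C'$. Call the result $(z,p)$.
> 2. Draw a sample $Y$ of $R'$, add $z$ and $Y$ to $Z$, and compute $(c,u)\leftarrow$ COLUMN$(E,Y,C')$.
> 3. Delete from $C'$ each column $j$ with $E[z,j]\le p$. Delete from $R'$ each row $x$ for which a fresh probe of $(x,c)$ is at least $u$.
>
> Compute $\sigma\leftarrow$ SMALL$(Z,C_1,C_2)$. If no row has $\sigma=2$, return $\emptyset$. Otherwise let $z^*$ minimize $\mu$ among such rows, and return $\{j\in C_2:D[z^*,j]>\mu(z^*)\}$.

## 4. Theoretical Analysis

### 4.1. Cost of Recovery in the Centralized Setting

Throughout, the input has an anchored partition $\mathcal S$ with $K$ subgroups. Success probabilities are required on every such input, and lower bounds refer to the worst one.

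**Theorem 4.1** (Using a threshold). *Given a valid threshold, Algorithm 1 returns $\mathcal S$ after at most $3MK$ evaluations.*

**Theorem 4.2** (Choosing a threshold). *Let $n=\lfloor(M-K+1)/2\rfloor\ge2$. Any algorithm that outputs a valid threshold for $\mathcal S$ with probability at least $2/3$ needs at least $n(n-1)/12$ expected evaluations, even if it is given $\mathcal S$.*

*Remark 4.3.* The proofs are in Appendices A.2 and A.3. Under subgroup differentiation alone, and for $K\le M/2$, every method that first selects a valid threshold is therefore quadratic. The next theorem shows that this step can be skipped.

**Theorem 4.4** (Threshold-free recovery). *Given $K$, Algorithm 2 returns $\mathcal S$ with probability one, using $O(MK)$ expected evaluations. Conversely, any algorithm that returns $\mathcal S$ with probability at least $2/3$ needs at least $K(M-K)/12$ expected evaluations, even if it is given both $K$ and $\lambda$.*

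*Remark 4.5.* The proof is in Appendix A.4. The converse is the familiar bound for learning a partition, included for completeness. The cost bound for Algorithm 2 holds on all inputs, anchored or not. Running it for every $K\le\bar K$ therefore costs $O(M\bar K^2)$ and yields a list containing every anchored partition with $2$ to $\bar K$ subgroups.

**Theorem 4.6** (Deterministic threshold-free recovery). *Let $n=\lfloor(M-K+2)/3\rfloor\ge15$. Any deterministic algorithm that recovers $\mathcal S$ given only $K$ needs more than*

$$\frac n2\ln\frac n{\ln n}$$

*evaluations. There is such an algorithm using $O(MK^2\log^2M)$ evaluations.*

*Remark 4.7.* The proof is in Appendix A.5. The logarithm does not come from sorting, since comparisons are free. An adversary keeps the thresholds $\lambda=1,2,3,\dots$ possible at the same time, and excluding the value $\lambda$ costs about $n/(2\lambda)$ further evaluations.

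### 4.2. Recovery in the Federated Setting

In AdaGrP, round $r$ provides distances $\Delta^r_{ij}$ that approximate the distances $\Delta^{\mathcal D}_{ij}$ between the exact local minimizers.

**Corollary 4.8.** *Suppose that $\boldsymbol\Delta^{\mathcal D}$ satisfies subgroup differentiation with $\lambda_-<\lambda_+$, and that $|\Delta^r_{ij}-\Delta^{\mathcal D}_{ij}|\le(\lambda_+-\lambda_-)/2$ for all $i,j$. Given $K$, Algorithm 2 recovers $\mathcal S$ from $O(MK)$ expected evaluations of $\boldsymbol\Delta^r$.*

Indeed, $\mathcal S$ is anchored for $\boldsymbol\Delta^r$ at $(\lambda_-+\lambda_+)/2$. The guarantee of Xu et al. (2024, Theorem 4.5) assumes that an oracle threshold lies in $(\lambda_-,\lambda_+)$ and that a preset search range meets this interval. Here both assumptions are replaced by knowledge of $K$, so the interval may move arbitrarily under concept drift.

## 5. Related Work

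**Mutual Transfer Learning.** Standardized distances and subgroup differentiation come from Xu et al. (2022). Xu et al. (2024) add threshold correction and federated training. Both form the full distance matrix. We are not aware of an earlier subquadratic exact algorithm under their assumption alone.

**Clustering from Few Pairs.** If a known threshold separates *all* pairs, an evaluation is a same-cluster query, and $\Theta(MK)$ queries are necessary and sufficient (Davidson et al., 2014; Black et al., 2025). Theorem 4.4 keeps this rate with only one separated member per subgroup and no threshold. Voevodski et al. (2010) obtain approximately correct clusterings from $O(K)$ one-versus-all queries in stable metric instances. Xu and Yang (2026) prove that computing the optimal diameter of a bipartition needs $\Omega(M^2)$ queries. By Proposition 2.2, Algorithm 2 finds the partition of optimal diameter on anchored inputs without computing that value. Graphs partitioned into cliques that each contain a simplicial vertex were studied by Prisner et al. (1996), and the first assertion of Lemma 3.1 is their well-covered property.

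**Saddlepoint Search.** The closest techniques concern strict saddlepoints of $n\times n$ matrices. These can be found deterministically with $O(n)$ queries (Bienstock et al., 1991), and in linear time (Dallant et al., 2024b; Dallant, 2026). There, one hidden column is large in every row. In a duel, two hidden columns share the rows in an unknown way, and Theorem 4.6 shows that this rules out deterministic linear query complexity. The proof of Theorem 4.2 borrows the device of one hidden entry per row from the non-strict saddlepoint bound of Dallant et al. (2024b).

## A. Proof of Theorems

### A.1. Proofs of Proposition 2.2 and Lemma 3.1

*Proof of Proposition 2.2.* Take a partition into at most $K$ parts with low within-part distances. The $K$ anchors are at high distance from each other, so each part contains exactly one. A client is at high distance from every anchor except its own, so the partition is $\mathcal S$.

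Given two anchored partitions with the same $K$, apply this to the one with the larger threshold. Given two with the same $\lambda$, apply it to the one with at least as many parts. □

*Proof of Lemma 3.1.* Suppose the current seeds lie in distinct subgroups and miss one. The anchor of a missed subgroup is at high distance from all seeds. Hence so is the next seed, which must lie in a new subgroup. Once all subgroups are represented, every client is at low distance from a seed, so both rules stop.

The distance from $a_k$ to $v_k$ is low, and its distances to the other seeds are high. This gives $a_k\in V_k$ and statement 2.

For statement 1, let $x\in\mathcal S_k$ and $j\in V_k$. If $j\in\mathcal S_k$, then $\Delta_{xj}$ is low. If $j\in\mathcal S_l$ with $l\ne k$, then $\Delta_{v_lj}$ is low. □

### A.2. Proof of Theorem 4.1

*Proof.* We show inductively that each $L_k$ retains $a_k$. Since $x$ lies outside at least one of $\mathcal S_l$ and $\mathcal S_k$, step 1 finds a high entry. By Lemma 3.1, $x\notin\mathcal S_h$ and $D[x,a_h]$ is high. The deleted columns have low entries in row $x$, so $a_h$ survives. Only wrong labels are ruled out, so the output is correct.

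A search that stops at position $i$ reads at most $2+2(i-1)$ entries and deletes $i-1$ columns. There are $M(K-1)$ searches and at most $M$ deletions. Including the seeding, the cost is at most $MK+2M(K-1)+2M=3MK$. □

### A.3. Proof of Theorem 4.2

Our lower bounds use symmetric arrays $d$ with zero diagonal and entries in $[0,M]$. The next lemma turns them into standardized distances by a fixed increasing map, which preserves their anchored partitions.

**Lemma A.1.** *For such an array $d$ and any positive definite $\boldsymbol\Sigma\in\mathbb R^{M\times M}$, there are $\boldsymbol\theta_i\in\mathbb R^M$ for which (1), with all $\boldsymbol\Sigma_i=\boldsymbol\Sigma$, gives $\Delta_{ij}=1+d_{ij}/M^2$ for $i\ne j$.*

*Proof.* The matrix $\frac12(\boldsymbol I-d/M^2)$ is diagonally dominant with positive diagonal, so it is the Gram matrix of vectors $\boldsymbol e_i$. These satisfy $\|\boldsymbol e_i-\boldsymbol e_j\|^2=1+d_{ij}/M^2$. Take $\boldsymbol\theta_i=(2\boldsymbol\Sigma)^{1/2}\boldsymbol e_i$. □

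**Lemma A.2.** *Suppose $n$ specified entries of a random input equal a fixed value, except for one whose position is uniform and independent of the unspecified entries. An algorithm that reads $\nu$ of the specified entries in expectation reads the exceptional one with probability at most $2\nu/n$. It names its position correctly with probability at most $(2\nu+1)/n$.*

*Proof.* Condition on the algorithm's coins and on the unspecified entries. Let $r$ be the number of distinct specified entries it reads when each is answered with the fixed value. The exceptional entry is read with probability $r/n$. Otherwise the output is fixed, which adds at most $1/n$ to the probability of naming it. The expected number of specified entries read is at least $\sum_{i=1}^r(1-\frac{i-1}n)\ge r/2$. Now average over the conditioning. □

*Proof of Theorem 4.2.* Let $\mathcal S$ consist of $K-2$ singletons, a set $A$ of size $n$, and a set $B$ of size at least $n+1$. Fix $B_0\subset B$ of size $n$. For each $a\in A$, choose $\pi(a)\in B_0$ independently and uniformly. Put $d=0$ within subgroups, $d_{a\pi(a)}=1$, and $d=3$ elsewhere. The valid thresholds for $\mathcal S$ form the interval $[0,1)$.

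Obtain $d'$ by two independent changes. Choose a uniform $a^*\in A$ and raise $d_{a^*\pi(a^*)}$ to $3$. Choose a uniform pair within $A$ and raise its distance to $2$. The valid thresholds now form $[2,3)$, with $a^*$ and any member of $B\setminus B_0$ as anchors.

Run the algorithm on $d$ and $d'$ with the same coins. Both runs succeed with probability at least $1/3$. In that case their outputs differ, so the run on $d$ reads a changed entry.

Let $Q$ be the expected cost on $d$. By Lemma A.2, this run reads at most $2Q/n$ entries equal to $1$ in expectation. Both $a^*$ and the pair are independent of this run. Hence

$$\frac13\le\frac{2Q}{n^2}+\frac Q{\binom n2}\le\frac{4Q}{n(n-1)}.\qquad\square$$

### A.4. Proof of Theorem 4.4

Fix one call DUEL$(R,V_l,V_k)$. A row is *served* once a high entry of it has been read during this call, including by subroutines. A duel arising in the call is *valid* if $C_1$ and $C_2$ still contain the anchors of their cells, which we denote by $b_1$ and $b_2$. By Lemma 3.1, a valid duel has the following property.

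**(V)** Every row is high in column $b_1$ or $b_2$, and a row with a high entry in $C_i$ is high in column $b_i$.

The cost and size bounds below do not assume validity.

**Lemma A.3.** *PIVOT makes $O(n)$ draws. If it returns $(z,p)$, then every variable has produced a draw that is at least $p$. With probability at least $0.9$, the law of $X_z$ gives mass at most $1/4$ to $(p,\infty)$.*

*Proof.* Since $n_j\le n2^{-j}$, there are at most $\sum_jn2^{-j}(16+j)=34n$ draws. A variable discarded in round $j$ has score at least $t_j\ge p$.

Call a variable *unlucky* in a round if its law has mass more than $1/4$ above its score. The values with more than $1/4$ of the mass above them have total mass at most $3/4$. So a given variable is unlucky in round $j$ with probability at most $(3/4)^{16+j}$.

The index $z_j$ is uniform among at least $n_j/2$ variables, so it is unlucky with probability at most $2(3/4)^{16+j}$. The sum over $j$ is $8(3/4)^{16}<0.1$. Finally, the score of $z_j$ is at most $t_j$, so the last claim holds whenever no $z_j$ is unlucky. □

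The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $s$ independent draws has uniform error above $\epsilon$ with probability at most $2e^{-2s\epsilon^2}$. Our choice of $s$ and a union bound give the following.

**(S)** For any $N$ or fewer fixed real functions on a finite set, with probability at least $0.9$ a sample estimates the proportions of all their strict and weak superlevel sets to within $1/8$.

**Lemma A.4.** *Let $E$ be a fixed matrix on $R\times C$ with $|C|\le N$. Let $Y$ be a sample of $R$, and let $Y'$ be any sublist containing at least half of $Y$. Then COLUMN$(E,Y',C)$ reads $O(|C|)$ entries of $E$ and returns $(c,u)$ such that every column has an entry at most $u$ in some row of $Y'$. With probability at least $0.8$, at least a quarter of the rows $x\in R$ satisfy $E[x,c]\ge u$.*

*Proof.* The first assertions follow from Lemma A.3. With probability at least $0.9$, that lemma also gives $E[y,c]\ge u$ on at least $3/4$ of $Y'$, hence on at least $3/8$ of $Y$. Now apply (S) to the columns of $E$. □

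**Lemma A.5.** *SMALL has expected cost $O(n+|Z|^4)$. On a valid duel, $D[z,b_{\sigma(z)}]$ is high for every $z\in Z$.*

*Proof.* Let $T_z$ be the set of columns whose entry in row $z$ exceeds all its initial draws. By exchangeability, $\mathbb E|T_z|\le n/(\lceil\sqrt n\rceil+1)\le\sqrt n$. Each pass selects at most $\sum_z|T_z|$ columns. The expected cost is thus $O(n+|Z|^2\sqrt n)=O(n+|Z|^4)$.

Suppose some level is still low at the end. Then the row chosen in each pass had a low level. By (V), that row is high in an anchor column not yet read in that row, and the pass reads this column in all rows. The two passes therefore read both $b_1$ and $b_2$ in all rows, which contradicts (V).

So all final levels are high, and the second part of (V) gives the claim. □

**Lemma A.6.** *SHRINK has expected cost $O(N)$, and its output has expected size at most $0.8|C_2|$. On a valid duel, either all rows of $R$ are served when it returns, or the output contains $b_2$.*

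*Proof.* *Cost.* Condition on $P$, so that $E$ is fixed. A probe of $(x,c)$ is at least $E[x,c]$ with probability at least $1/2$. If $X_z$ has mass at most $1/4$ above $p$, it follows that at most half the columns $j\in C'$ have $E[z,j]>p$.

By Lemma A.3, an iteration therefore multiplies $|C'|$ by at most $0.55$ in conditional expectation. By Lemma A.4, it multiplies $|R'|$ by at most $1-0.8\cdot\frac14\cdot\frac12=0.9$ in conditional expectation.

Let $W_j$ be $|R'|+|C'|$ at the start of iteration $j=0,1,\dots$, and let $W_j=0$ if that iteration does not occur. Then $\mathbb EW_j\le0.9^jN$. The number $J$ of iterations satisfies $\Pr(J>j)\le0.9^jN$, so $\mathbb EJ^4=O(\log^4N)$.

Iteration $j$ costs $O(W_j+s^2)$, and $|Z|\le(s+1)J$. By Lemma A.5, the total expected cost is $O(N+\log^8N)=O(N)$.

*Size.* Apply (S) to the rows of $R$, viewed as functions on $C_2$. With probability at least $0.9$, every row $x$ exceeds $\mu(x)$ on at most $5/8$ of $C_2$. The expected output fraction is at most $0.9\cdot\frac58+0.1<0.8$.

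*Correctness.* First suppose that $E[z,b_1]$ is low for some $z$ in the final set $Z$. Then $D[z,b_1]$ and $\mu(z)$ are both low. Lemma A.5 gives $\sigma(z)=2$. Hence $z^*$ exists and $\mu(z^*)\le\mu(z)$ is low. Since $D[z^*,b_2]$ is high, the output contains $b_2$.

Otherwise $E[z,b_1]$ is high for every $z\in Z$. Consider an iteration that starts with $b_1\in C'$. By Lemma A.4, $u\ge E[y,b_1]$ for some $y\in Y$, so $u$ is high. A probe returns an entry that it has read, so every row deleted in this iteration is served.

If $b_1$ is deleted in this iteration, then $p\ge E[z,b_1]$ is high, and PIVOT has served every row of $R'$. The loop cannot end until $R'$ is empty or $b_1$ has been deleted. In either case all of $R$ is served. □

*Proof of Theorem 4.4.* *Correctness.* DUEL maintains the following invariant: either all original rows are served, or both anchors remain and all removed rows are served.

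To check this, suppose an iteration starts with a valid duel. By Lemma A.5, column $b_i$ is high throughout $Y'$. By Lemma A.4, $u$ is high, so the rows removed in step 3 are served. By Lemma A.6, either all current rows become served or both anchors survive.

When the loop ends, one of the three sets is empty, so all rows are served. The largest entry read in each row is then high. By Lemma 3.1, Algorithm 2 rules out only wrong labels, and so it returns $\mathcal S$.

*Cost.* An iteration on a duel of size $N$ has expected cost $O(N+s^4)=O(N)$. By Lemmas A.4 and A.6, the expected size afterwards is at most $0.8N$. Summing the geometric series, DUEL terminates almost surely and has expected cost linear in its initial size. The initial sizes sum to at most

$$(K-1)M+\sum_{l<k}(|V_l|+|V_k|)=2(K-1)M.$$

*Converse.* Let clients $1,\dots,K$ be anchors at mutual distance $1$. Give each other client $x$ an independent uniform label. Put $x$ at distance $0$ from its own anchor and from all non-anchors, and at distance $1$ from the other anchors. The partition is anchored at $1/2$.

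Let $\nu_x$ be the expected number of evaluations between $x$ and the anchors. Lemma A.2 gives $(2\nu_x+1)/K\ge2/3$. Thus $\nu_x\ge K/3-1/2\ge K/12$. Sum over the $M-K$ non-anchors. □

### A.5. Proof of Theorem 4.6

*Proof of the lower bound.* Make $K-2$ clients singletons at distance $M$ from everyone else. Split the rest into sets $A,B,X$ with $|A|=|B|=n\le|X|$. Put $d=0$ within each of these sets and $d=M$ between $A$ and $B$.

Only the pairs in $X\times(A\cup B)$ remain open. For each $x\in X$, the adversary answers the $j$-th distinct query of such a pair $(x,y)$ by

$$d_{xy}=\begin{cases}j,&y\in A,\\0,&y\in B.\end{cases}$$

Put $Q=\frac n2\ln(n/\ln n)$ and $L=\lfloor n/\ln n\rfloor$. Run the algorithm until it halts or has made $\lfloor Q\rfloor$ queries. Let $c_x$ be the number of open pairs queried at $x$, and let $N_\lambda=|\{x:c_x>\lambda\}|$. Then

$$\sum_{\lambda=1}^LN_\lambda\le\sum_xc_x\le Q<\sum_{\lambda=1}^L\frac n{2\lambda}.$$

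Fix $\lambda\in[L]$ with $N_\lambda<n/(2\lambda)$. Call $x$ *heavy* if $c_x>\lambda$ and *light* otherwise. Since $N_\lambda<|X|$, there is a light client $x_0$.

Exclude the following pairs $(a,b)\in A\times B$.

1. Pairs in which $a$ was among the first $\lambda$ queries at a heavy client. There are at most $\lambda N_\lambda n<n^2/2$.
2. Pairs in which both $a$ and $b$ were queried at the same light client. There are at most $\sum_{x\text{ light}}c_x^2/4\le LQ/4\le n^2/8$.
3. Pairs in which $a$ or $b$ was queried at $x_0$. There are at most $Ln\le3n^2/8$, since $n\ge15$.

Some pair $(a,b)$ remains. Put every heavy client in the subgroup of $B$. Put a light client $x\ne x_0$ with $B$ if $(x,a)$ is unqueried. Otherwise $(x,b)$ is unqueried, and we put $x$ with $A$. Put $x_0$ in either subgroup.

Set the unqueried open entries to $0$, with two exceptions: an unqueried $d_{xa}$ is $M$ when $x$ is with $B$, and $d_{xb}$ is $M$ when $x$ is with $A$.

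Within the subgroup of $B$, all distances are $0$. The subgroup of $A$ contains no heavy client, so its distances are at most $\lambda$. The client $b$ is at distance $M$ from every outsider. The same holds for $a$, except at heavy clients where it was queried, and there the answer exceeded $\lambda$ by exclusion 1.

Both choices for $x_0$ therefore give inputs anchored at $\lambda$ with $K$ subgroups. They agree with all answers but have different partitions. An algorithm using at most $Q$ evaluations fails on one of them. □

For the upper bound we use the following result of Bienstock et al. (1991), in the form given by Dallant et al. (2024a, Theorem 8 and Lemma 5).

**Fact A.7.** *There is a deterministic algorithm that reads $O(m+w)$ entries of an $m\times w$ matrix and returns a value $t$ such that every row has an entry at least $t$ and every column has an entry at most $t$.*

Such entries occur among those read, since otherwise changing the unread entries would make the answer false.

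*Proof of the upper bound.* After seeding, maintain sets $C_k$ with $a_k\in C_k\subseteq V_k$, initially $C_k=V_k$. We define a procedure LABEL$(R)$ that either returns the true labels of $R$, or shrinks these sets and restarts the whole computation from LABEL$([M])$.

Let $m=|R|$ and $w=\lfloor m/(2K+2)\rfloor$. If $w=0$, read the rows of $R$ in full and label $x$ by the $k$ minimizing $\max_{j\in C_k}D[x,j]$. This is correct by Lemma 3.1 and costs $O(MK)$.

Otherwise put $h_k=\lceil|C_k|/w\rceil$. List $C_k$ cyclically to length $wh_k$, and cut the list into $w$ *bundles* of length $h_k$. Each column occurs at least once and at most $2wh_k/|C_k|$ times. So any fraction $\phi$ of the bundles covers at least a fraction $\phi/2$ of $C_k$. Let $F_k[x,i]$ be the maximum of row $x$ on bundle $i$ of $C_k$.

*Guess.* Let $F[x,i]$ be the second smallest of $F_1[x,i],\dots,F_K[x,i]$. Apply Fact A.7 to $F$, obtaining $t$. For each $x$, take $i$ with $F[x,i]\ge t$, and let $g(x)$ be the $k$ minimizing $F_k[x,i]$. If $t$ is high, then $g$ is correct on $R$ by Lemma 3.1. For each $i$, record a row $z_i$ with $F[z_i,i]\le t$.

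*Test.* For each $k$ with $R_k=\{x\in R:g(x)\ne k\}$ nonempty, apply Fact A.7 to $F_k$ on the rows $R_k$, obtaining $t_k$. For each $i$, record a row $y\in R_k$ with $F_k[y,i]\le t_k$. The set $Z$ of all rows recorded in the two steps has size at most $(K+1)w\le m/2$. Call LABEL$(Z)$. If it returns, there are two cases.

*Case 1: $g$ is correct on $Z$.* For each nonempty $R_k$, consider a bundle containing $a_k$. The row recorded for it in the test lies outside $\mathcal S_k$, so $t_k$ is high. Every row of $R_k$ then has a high entry in $C_k$ and lies outside $\mathcal S_k$. Hence $g$ is correct on $R$, and we return it.

*Case 2: $g$ is wrong somewhere on $Z$.* Then $t$ is low. For each $i$, at least two of the values $F_k[z_i,i]$ are low. Choose such a $k$ different from the true label of $z_i$. Bundle $i$ of $C_k$ cannot contain $a_k$. Delete the columns of these $w$ bundles and restart.

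In Case 2, let $\phi_k$ be the fraction of bundles deleted from $C_k$, so that $\sum_k\phi_k=1$. The product $\prod_k|C_k|$ is multiplied by at most $\prod_k(1-\phi_k/2)\le e^{-1/2}$. It always lies in $[1,M^K]$, so there are at most $2K\ln M$ restarts.

Between restarts there are $O(\log M)$ nested calls. Each call with $w\ge1$ costs $O(m\sum_kh_k)=O(mK+mM/w)=O(MK)$. The total is $O(MK^2\log^2M)$. □

## B. Complexity Comparison

DiffS and AdaGrP use $\binom M2$ evaluations. For $2\le K\le M/2$, the bounds proved here are as follows.

| Task | Given | Deterministic | Randomized |
|---|---|---|---|
| Recover $\mathcal S$ | $\lambda$ | $\Theta(MK)$ | $\Theta(MK)$ |
| Recover $\mathcal S$ | $K$ | $\Omega(MK+M\log M)$ and $O(MK^2\log^2M)$ | $\Theta(MK)$ |
| Find a valid $\lambda$ | $K$, or even $\mathcal S$ | $\Theta(M^2)$ | $\Theta(M^2)$ |

## C. Limitation Discussion

- **Deterministic Gap:** We do not determine the exact deterministic cost of threshold-free recovery. For fixed $K$, it lies between the orders $M\log M$ and $M\log^2M$.
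- **Access Model:** The lower bounds are worst-case statements about algorithms that see only distances, and Lemma A.1 uses dimension $q=M$. They do not exclude faster threshold estimation from coordinates or under a distributional model. The upper bounds hold for all dimensions and covariances.
- **Practical Use:** The algorithms assume subgroup differentiation and do not test it. The constants in Algorithm 2 are not optimized, and we report no experiments.
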